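# The price of linear subspaces: sharp rates for dictionary learning inside and outside the framework of projection structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belitser and Nurushev measure the quality of inference by the oracle rate of a family of linear subspaces. For dictionary learning with $n\times m$ data, $p$ unrestricted atoms, sparsity $s$ and coefficients from an alphabet of $K$ letters including $0$ and $1$, their rate is $\sigma^2\min\{nm,\,np+ms\log(eKp/s)\}$. We prove that no family of subspaces has a worst-case oracle rate of smaller order. We also prove that the minimax risk in Gaussian noise is of order $\sigma^2\min\{nm,\,np+ms\log(ep/s)\}$ for every such alphabet, the real line included, without boundedness or incoherence assumptions. Thus the term $ms\log K$ is exactly the price of working with subspaces. A logarithmic price can remain for signals of bounded norm. We determine it for real coefficients when $s\le n$, $p\le m$ and the radius is at least $nm\sigma$ and a large multiple of $\sigma$.

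The minimax upper bound comes from an oracle inequality, valid under sub-Gaussian noise, for models parametrized by polynomials. A model with $d$ parameters and degree $k$ costs $d\log(ek)$, whatever the ambient dimension. This also gives the minimax rate, without logarithmic factors, for tensors of fixed order and arbitrary CP rank.

# Part I. Theory

## 1. Introduction

Suppose that an unknown vector $\theta\in\mathbb R^N$ is observed as
$$Y=\theta+\sigma\xi, \tag{1.1}$$
where $\xi$ is centered noise and $\sigma>0$ is known. Belitser and Nurushev [2] describe the structure of $\theta$ by a *projection structure*. This is a countable family of linear subspaces $\{\mathbb L_I, I\in\mathcal I\}$ with a majorant $\rho$ such that
$$\rho(I)\ge\dim\mathbb L_I,\qquad \sum_{I\in\mathcal I}e^{-\rho(I)}\le 1. \tag{1.2}$$
Their results on estimation and uncertainty quantification are expressed through the *oracle rate*
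$$r^2(\theta)=\min_{I\in\mathcal I}\big\{\operatorname{dist}^2(\theta,\mathbb L_I)+\sigma^2\rho(I)\big\}. \tag{1.3}$$

One can try to improve such a result in two ways: by finding better subspaces, or by giving up subspaces. For a class $\Theta$, the limits of these two approaches are
$$r^2_{\rm pr}(\Theta)=\inf_{\{\mathbb L_I\},\rho}\ \sup_{\theta\in\Theta}r^2(\theta),\qquad r^2_{\rm mm}(\Theta)=\inf_{\hat\theta}\ \sup_{\theta\in\Theta}\mathbb E_\theta\|\hat\theta-\theta\|^2 .$$
The first infimum is over all projection structures, which may depend on $\Theta$ and $\sigma$. The second is the minimax risk for standard normal $\xi$. By the theory of model selection [1, 3], $r^2_{\rm mm}\lesssim r^2_{\rm pr}+\sigma^2$.

We compute both quantities for the last example of [2], dictionary learning. There $\theta=DR$, where the dictionary $D\in\mathbb R^{n\times p}$ is unknown and each column of $R$ has at most $s$ nonzero entries, taken from an alphabet of $K$ letters. Each $R$ defines a subspace, and counting these subspaces puts a term $ms\log K$ into the rate. In [2], $K$ is treated as a constant. Coefficients are often real or finely quantized, however, and then this term can make the bound trivial.

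## 2. The scope of the paper

### 2.1. Three rates

Put $\psi=np+ms\log(ep/s)$. Our results for dictionary learning are as follows, with absolute constants.

| Quantity | Order, in units of $\sigma^2$ |
|---|---|
| Minimax risk, any alphabet containing $0,1$ | $\min\{nm,\ \psi\}$ |
| Best projection structure, $K$ letters | $\min\{nm,\ \psi+ms\log K\}$ |
| Best projection structure, real coefficients, $\lVert\theta\rVert\le Q\sigma$ | $\min\{nm,\ \psi+(np\wedge ms)\log Q\}$ |

The last row requires $s\le n$, $p\le m$, $Q\ge nm$ and $Q$ larger than an absolute constant.

The second row is the rate of [2], which therefore cannot be improved within its framework. The first row says exactly how far it can be improved outside. The third shows that the gap is not only an effect of unbounded signals.

### 2.2. Polynomial structures

To reach the first row we replace subspaces by images of polynomial maps. The difficulty is that $D$ may be arbitrarily ill-conditioned, so a net of parameters does not give a net of signals. We avoid parameter nets by passing to the complexification of the model, where a volume comparison bounds packing numbers independently of $N$.

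Our procedures are not computationally efficient. We assume sub-Gaussian noise in place of Condition (A1) of [2], and we do not treat its data dependent measures.

### 2.3. Earlier work

The closest result is that of Klopp, Lu, Tsybakov and Zhou [9]. They find the minimax rate for a fixed finite alphabet, and treat infinite alphabets under boundedness assumptions and up to a logarithmic factor. The lower bound in our first row is essentially theirs; what is new is the matching upper bound for all alphabets. Posterior contraction for discrete coefficients is studied in [6], and bounds with logarithmic factors for bounded sparse factor models are given in [14]. For low-rank matrices, the case $s=p$, the singular value decomposition gives logarithm-free bounds [4], but it does not preserve sparsity.

Covering numbers of real algebraic sets are bounded by Yomdin and Comte [18] and by Zhang and Kileel [19], who also treat CP tensors. For a set of dimension $d$, their entropy bounds contain a term of order $d\log N$ or larger, and this term passes into the risk. The geometric facts with which we remove it are classical [11, 15]. Gromov [7] used the same volume comparison to bound the entropy of holomorphic maps. We have not seen it applied to these estimation problems.

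The quantity $r^2_{\rm pr}$ is a statistical version of Temlyakov's nonlinear Kolmogorov width [16]. The counting step in Theorem 4.3 adapts Odlyzko's bound on the number of sign vectors in a subspace [12].

### 2.4. Organization

Section 3 gives the notation, conditions and procedure. The results are stated in Section 4 and proved in Section 5. Part II treats three further models.

## 3. Preliminaries

### 3.1. Notation

Matrices and tensors are identified with vectors, so $\|\cdot\|$ is the Frobenius norm. We write $B(a,t)$ for the closed ball and use the convention $0\log(a/0)=0$. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, are absolute unless stated otherwise.

Fix positive integers $n,m$ and $s\le p$; the overcomplete case $p>n$ is allowed. Fix an alphabet $\{0,1\}\subseteq\mathcal R\subseteq\mathbb R$ with $K=|\mathcal R|\le\infty$ letters. Call $R\in\mathcal R^{p\times m}$ *admissible* if each of its columns has at most $s$ nonzero entries. For $Q\in(0,\infty]$, put
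$$\Theta_{\mathcal R}(Q)=\big\{DR:\ D\in\mathbb R^{n\times p},\ R\text{ admissible},\ \|DR\|\le Q\sigma\big\},\qquad \Theta_{\mathcal R}=\Theta_{\mathcal R}(\infty).$$

**Remark 3.1.** Conditions (A1) and (A2) of [2] involve constants $\alpha,\nu,C_\nu$. For standard normal noise they imply $\rho(I)\ge\alpha\dim\mathbb L_I$, by Jensen's inequality. Replacing $\rho$ by $(\alpha^{-1}\vee\nu)\rho+\log(1\vee C_\nu)$ then gives (1.2). So our lower bounds apply to the structures of [2], up to these constants.

### 3.2. Conditions

**Condition (B1).** $\mathbb E e^{\langle v,\xi\rangle}\le e^{\|v\|^2/2}$ for all $v\in\mathbb R^N$.

**Condition (B2).** For each $I$ in a countable set $\mathcal I$, the model $\Theta_I$ is the closure of the image of a polynomial map $f_I:\mathbb R^{d_I}\to\mathbb R^N$ of degree at most $k_I\ge1$. The majorant satisfies
$$\rho(I)\ge d_I\log(ek_I),\qquad\sum_{I\in\mathcal I}e^{-\rho(I)}\le1 .$$

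We call such a family a *polynomial structure*. Its oracle rate $r^2(\theta)$ is defined by (1.3) with $\Theta_I$ in place of $\mathbb L_I$. Projection structures correspond to linear maps $f_I$ and $k_I=1$.

### 3.3. Construction of the procedure

Let $\varkappa=3C_0$, where $C_0$ is the absolute constant of Lemma 5.2. Let $(\hat I,\hat\theta)$ be a measurable minimizer of
$$\|Y-v\|^2+\varkappa\sigma^2\rho(I),\qquad I\in\mathcal I,\ v\in\Theta_I. \tag{3.1}$$
The minimum is attained, since the models are closed and only finitely many have $\rho(I)$ below any given level. For $x\ge1$, define a radius from the residuals, in the spirit of [13]:
$$\hat R_x^2=\Big(2\|Y-\hat\theta\|^2-2N\sigma^2+\sigma^2\big[2\varkappa(\rho(\hat I)+x)+4\sqrt{Nx}+4x\big]\Big)_+ .$$

## 4. Main results

### 4.1. Oracle inequality for polynomial structures

**Theorem 4.1.** *Let Conditions (B1) and (B2) hold, and let $\theta\in\mathbb R^N$ and $x\ge1$.*

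*(i) With probability at least $1-2e^{-x}$,*
$$\|\hat\theta-\theta\|^2+\sigma^2\rho(\hat I)\le C\big(r^2(\theta)+x\sigma^2\big).$$
*In particular, $\mathbb E_\theta\|\hat\theta-\theta\|^2\lesssim r^2(\theta)+\sigma^2$.*

*(ii) If $\xi$ is standard normal, then with probability at least $1-4e^{-x}$,*
$$\theta\in B(\hat\theta,\hat R_x)\quad\text{and}\quad \hat R_x^2\le C\big(r^2(\theta)+\sigma^2\sqrt{Nx}+x\sigma^2\big).$$

**Remark 4.1.** The cost $d\log(ek)$ is of the right order. A curve of degree $k$ passes through any $k+1$ points, for instance through orthogonal vectors of squared length $c\sigma^2\log(k+1)$. A product of $d$ such curves has minimax risk $\gtrsim\sigma^2d\log(k+1)$, by Fano's inequality (or a two-point bound for small $k$).

### 4.2. The minimax rate of dictionary learning

Let $I=(p,I_1,\dots,I_m)$, where $p\ge1$ and $I_j\subseteq\{1,\dots,p\}$. Let $\Theta_I$ be the closure of the set of products $DR$ with real entries in which column $j$ of $R$ is supported in $I_j$. Put
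$$\rho(I)=2np+m+2\sum_{j=1}^m|I_j|\log\frac{ep}{|I_j|}. \tag{4.1}$$
Add one more model, the whole space $\mathbb R^{n\times m}$, with majorant $nm$.

**Theorem 4.2.** *This family satisfies Condition (B2). For every alphabet $\mathcal R\supseteq\{0,1\}$ and every $Q\in[\sqrt{nm},\infty]$,*
$$r^2_{\rm mm}(\Theta_{\mathcal R}(Q))\asymp\sigma^2\min\{nm,\psi\}.$$
*The upper bound is attained by the estimator (3.1), under any noise satisfying (B1) and without knowledge of $p,s,\mathcal R,Q$.*

**Remark 4.2.** Under the assumption $m\lesssim np$ made in [2], the majorant (4.1) is, up to constants, that of [2] with the term $(\log K)\sum_j|I_j|$ deleted. So the improvement is local as well as minimax. Also, $\rho(I)\ge\sqrt{nm}$ for every model. Hence the ball of Theorem 4.1(ii) is honest and of oracle size over all of $\mathbb R^{n\times m}$.

### 4.3. Lower bound for all projection structures

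**Theorem 4.3.** *For every alphabet $\mathcal R\supseteq\{0,1\}$ with $K<\infty$ letters,*
$$r^2_{\rm pr}(\Theta_{\mathcal R})\asymp\sigma^2\min\{nm,\ \psi+ms\log K\}.$$
*If $K=\infty$, then $r^2_{\rm pr}(\Theta_{\mathcal R})=\sigma^2nm$.*

For example, when $n=m$ and $s=p$, the ratio $r^2_{\rm pr}/r^2_{\rm mm}$ is of order $1+\min\{\log K,\ n/p\}$.

### 4.4. Signals of bounded norm

**Theorem 4.4.** *There is an absolute constant $\lambda_0>e$ with the following property. Let $s\le n$, $p\le m$, $Q<\infty$ and $d_*=np\wedge ms$.*

*(i) Suppose $\mathcal R$ contains all integers in $[-H,H]$ for some $H\in\mathbb N$, and $\lambda=\min\{H,Q^2/d_*\}\ge\lambda_0$. Then*
$$r^2_{\rm pr}(\Theta_{\mathcal R}(Q))\gtrsim\sigma^2\min\{nm,\ d_*\log\lambda\}.$$

*(ii) If $\mathcal R=\mathbb R$ and $Q\ge nm\vee\lambda_0$, then*
$$r^2_{\rm pr}(\Theta_{\mathbb R}(Q))\asymp\sigma^2\min\{nm,\ \psi+d_*\log Q\}.$$

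The form of $d_*$ has a simple explanation. One obtains subspaces by discretizing either factor of $DR$, and one pays a logarithm for each parameter of that factor. Theorem 4.4 says that no other choice of subspaces does better.

## 5. Proofs

By scaling we take $\sigma=1$. We use two observations.

**(O1)** If a projection structure has $\sup_\Theta r^2(\theta)\le T$, then $\Theta$ lies within distance $\sqrt T$ of the union of the $\mathbb L_I$ with $\rho(I)\le T$. By (1.2), there are at most $e^T$ of these, each of dimension at most $T$. If $\Theta$ is a cone, it is contained in their union, as one sees by dilating.

**(O2)** If $\Theta$ lies within distance $\varepsilon$ of the union of $J$ subspaces of dimension at most $d$, then $r^2_{\rm pr}(\Theta)\le\varepsilon^2+d+\log J$.

### 5.1. Technical lemmas

We need two classical facts.

**(F1)** (Lelong [11], Stoll [15]; see also [5].) Let $W\subseteq\mathbb C^N$ be an irreducible algebraic variety of dimension $j\ge1$ and degree $\Delta$. Let $\omega$ be the volume of the unit ball of $\mathbb C^j$. Then the $2j$-dimensional volume of $W$ in any ball of radius $t$ is at most $\Delta\omega t^{2j}$. It is at least $\omega t^{2j}$ if the center of the ball lies on $W$.

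**(F2)** (Bézout's inequality [8].) The common zero set in $\mathbb C^d$ of $j$ polynomials of degree at most $k$ has at most $k^j$ irreducible components.

**Lemma 5.1.** *Let $f:\mathbb R^d\to\mathbb R^N$ be a polynomial map of degree at most $k\ge1$. Every $\varepsilon$-separated subset of $f(\mathbb R^d)\cap B(a,t)$ has at most $k^d(1+2t/\varepsilon)^{2d}$ points.*

*Proof.* We may assume that $f$ is not constant. The Zariski closure $W$ of $f(\mathbb C^d)$ is irreducible, of some dimension $1\le j\le d$ and degree $\Delta$. The set $W\setminus f(\mathbb C^d)$ lies in a proper subvariety of $W$. Hence a generic affine subspace of codimension $j$ meets $W$ in exactly $\Delta$ points, all of them in $f(\mathbb C^d)$.

The preimage of this subspace under $f$ is the zero set of $j$ polynomials of degree at most $k$. It is also a disjoint union of $\Delta$ nonempty algebraic sets. By (F2), $\Delta\le k^j$.

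Now consider the open balls of $\mathbb C^N$ of radius $\varepsilon/2$ centered at the $J$ separated points. They are disjoint, have centers on $W$, and lie in the ball of radius $t+\varepsilon/2$ about $a$. By (F1),
$$J(\varepsilon/2)^{2j}\le\Delta(t+\varepsilon/2)^{2j}.\qquad\square$$

**Lemma 5.2.** *There is an absolute constant $C_0\ge1$ such that, under (B1) and (B2), for every $\theta\in\mathbb R^N$ and $x\ge1$, with probability at least $1-2e^{-x}$,*
$$\langle\xi,v-\theta\rangle^2\le C_0(\rho(I)+x)\|v-\theta\|^2\quad\text{for all } I\in\mathcal I,\ v\in\Theta_I. \tag{5.1}$$

*Proof.* Fix $I$; if $d_I=0$ we may take $k_I=1$. Let $\mathcal T$ be the intersection of the unit ball with the image of the map $(t,z)\mapsto t(f_I(z)-\theta)$. This map has $d_I+1$ variables and degree at most $k_I+1$. By Lemma 5.1, the logarithm of the $\varepsilon$-covering number of $\mathcal T$ is at most
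$$(d_I+1)\big[\log(k_I+1)+2\log(1+2/\varepsilon)\big]\lesssim(\rho(I)+1)\log(e+1/\varepsilon).$$

The process $v\mapsto\langle\xi,v\rangle$ has sub-Gaussian increments, and $0\in\mathcal T$. The tail form of Dudley's inequality [17, Theorem 8.1.6] gives, with probability at least $1-2e^{-y}$,
$$\sup_{v\in\mathcal T}|\langle\xi,v\rangle|\le C\big(\sqrt{\rho(I)+1}+\sqrt y\big).$$
Take $y=\rho(I)+x$ and sum the probabilities over $I$. This proves (5.1) on the images of the maps $f_I$, and by continuity on their closures. $\square$

The next lemma shows that a random matrix with low-rank blocks is very unlikely to be near a given subspace, even one whose dimension is a fixed fraction of the ambient dimension.

**Lemma 5.3.** *Let $g$ and $s\le u\le v$ be positive integers, and put $N_0=guv$. Let $X=(U_1V_1,\dots,U_gV_g)\in\mathbb R^{N_0}$, where all entries of $U_b\in\mathbb R^{u\times s}$ and $V_b\in\mathbb R^{s\times v}$ are independent and uniform on $[-1,1]$. For every subspace $\mathbb L$ of dimension at most $N_0/8$ and every $\eta>0$,*
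$$\pi:=\mathbb P\big(\operatorname{dist}(X,\mathbb L)\le\eta\sqrt{sN_0}\big)\le(C\eta)^{gus/32}.$$

*Proof.* We may assume that $\pi>0$ and that $\eta$ is below a small absolute constant. We use that the uniform density on $[-1,1]$ is at most $3$ times the standard normal density. We also use the Chernoff bound
$$\mathbb P(\chi^2_j\le jy/e)\le y^{j/2},\qquad y>0. \tag{5.2}$$

*Step 1: summing copies.* Put $\ell=\lfloor u/s\rfloor$ and $w=\ell s$, so that $u/2<w\le u$. Let $S$ be the sum of $\ell$ independent copies of $X$. Condition on the event, of probability $\pi^\ell$, that every copy is within $\eta\sqrt{sN_0}$ of $\mathbb L$.

The copies remain independent and symmetric. So the conditional mean of $\operatorname{dist}^2(S,\mathbb L)$ is at most $\ell\eta^2sN_0\le\eta^2uN_0$. By Markov's inequality,
$$\tfrac12\pi^\ell\le\mathbb P\big(\operatorname{dist}^2(S,\mathbb L)\le2\eta^2uN_0\big). \tag{5.3}$$
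Concatenating the factors, write $S=(\bar U_b\bar V_b)_{b\le g}$. Here $\bar U_b\in\mathbb R^{u\times w}$ and $\bar V_b\in\mathbb R^{w\times v}$ have independent uniform entries.

*Step 2: the left factors have many large singular values.* Put $w'=\lceil u/2\rceil\le w$, and let $A_b$ consist of the first $w'$ columns of $\bar U_b$. Let $\mu_1,\dots,\mu_{gw'}$ be the eigenvalues of all the matrices $u^{-1}A_b^TA_b$. Their sum is at most $gw'$.

Let $E$ be the event that at least half of the $\mu_i$ are at least $\eta$. Since $\mu\le e^\mu$, on $E^c$ we have
$$\prod_i\mu_i\le(e^2\eta)^{gw'/2}.$$

For a standard normal $u\times w'$ matrix $A$, the determinant of $A^TA$ is a product of $w'$ independent variables $\chi_j^2$ with $u/2<j\le u$. By (5.2), $e\chi_j^2/j$ is stochastically larger than the power $2/j$ of a uniform variable on $[0,1]$. Since $u/8<j/4$, this gives $\mathbb E(\chi_j^2/u)^{-u/8}\le2(2e)^{u/8}$. Comparing densities,
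$$\mathbb E\prod_i\mu_i^{-u/8}\le\big[3^u\cdot2(2e)^{u/8}\big]^{gw'}.$$
Markov's inequality now yields
$$\mathbb P(E^c)\le(C\eta)^{guw'/16}\le(C\eta)^{gu^2/32}.$$

*Step 3: the right factors.* Fix the $\bar U_b$ so that $E$ holds. Adding columns to a matrix does not decrease its singular values. Hence the linear map $\bar V=(\bar V_b)_b\mapsto S$ has at least $vgw'/2\ge N_0/4$ singular values not smaller than $\sqrt{\eta u}$.

Composing with the projection onto $\mathbb L^\perp$ changes this map by an operator of rank at most $N_0/8$. So at least $j=\lceil N_0/8\rceil$ such singular values remain. Let $\mathrm P$ be the projection onto the span of $j$ corresponding right singular vectors. Then
$$\operatorname{dist}^2(S,\mathbb L)\ge\eta u\|\mathrm P\bar V\|^2 .$$

The event in (5.3) therefore implies $\|\mathrm P\bar V\|^2\le2\eta N_0\le16\eta j$. The vector $\bar V$ has at most $N_0$ entries. By density comparison and (5.2), the conditional probability of this event is at most
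$$3^{N_0}(16e\eta)^{j/2}\le(C\eta)^{N_0/16}.$$

Since $N_0\ge gu^2$, the three steps give $\pi^\ell\le4(C\eta)^{gu^2/32}$. Take $\ell$-th roots, use $\ell\le u/s$, and absorb the factor $4$ into $C$. $\square$

### 5.2. Proofs of the theorems

**Proof of Theorem 4.1.** Let $I_o$ attain the oracle rate, and let $\theta_o$ be a point of $\Theta_{I_o}$ nearest to $\theta$. By (3.1),
$$\|\hat\theta-\theta\|^2+\varkappa\rho(\hat I)\le\|\theta_o-\theta\|^2+\varkappa\rho(I_o)+2\langle\xi,\hat\theta-\theta\rangle-2\langle\xi,\theta_o-\theta\rangle .$$
On the event (5.1) we have
$$2|\langle\xi,\hat\theta-\theta\rangle|\le\tfrac12\|\hat\theta-\theta\|^2+2C_0(\rho(\hat I)+x), \tag{5.4}$$
and similarly $2|\langle\xi,\theta_o-\theta\rangle|\le\|\theta_o-\theta\|^2+C_0(\rho(I_o)+x)$. As $\varkappa=3C_0$, we obtain
$$\tfrac12\|\hat\theta-\theta\|^2+C_0\rho(\hat I)\le2\|\theta_o-\theta\|^2+4C_0\rho(I_o)+3C_0x .$$
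This proves the probability bound in (i). Integrating it over $x$ gives the bound in expectation.

For (ii), note that
$$\|Y-\hat\theta\|^2-\|\xi\|^2=\|\hat\theta-\theta\|^2-2\langle\xi,\hat\theta-\theta\rangle .$$
With probability at least $1-2e^{-x}$ we have $\big|\|\xi\|^2-N\big|\le2\sqrt{Nx}+2x$, by [10]. Together with (5.4), this gives
$$\|\hat\theta-\theta\|^2\le\hat R_x^2\le3\|\hat\theta-\theta\|^2+C\big(\rho(\hat I)+\sqrt{Nx}+x\big).$$
Now apply (i). $\square$

**Proof of Theorem 4.2.** *Upper bound.* The model $\Theta_I$ is parametrized by a quadratic map in $np+\sum_j|I_j|$ variables, and $\log(2e)<2$. So (4.1) satisfies the first requirement of (B2). For the second, we have $\binom pl(ep/l)^{-2l}\le e^{-l}$, whence
$$\sum_Ie^{-\rho(I)}\le e^{-nm}+\sum_{p\ge1}e^{-2np}\Big(e^{-1}\sum_{l\ge0}e^{-l}\Big)^m<1 .$$
The function $l\log(ep/l)$ increases on $[0,p]$. Hence $r^2(\theta)\le\min\{nm,3\psi\}$ on $\Theta_{\mathbb R}$, and Theorem 4.1 gives the upper bound.

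*Lower bound.* We use two priors on $\Theta_{\{0,1\}}(\sqrt{nm})$.

For the first, give each of the first $p\wedge m$ columns its own atom, with independent random signs as entries. Set the other columns to zero. The Bayes risk is $\gtrsim n(p\wedge m)$.

For the second, put $h=\min\{n,s\log(ep/s)\}$. We fix $D$ and draw the columns of $R$ independently, so that each column has squared norm at most $n$ and Bayes risk $\gtrsim h$. If $h$ is below a large absolute constant $h_0$, it suffices to draw the columns of $\theta$ uniformly from zero and one unit vector.

Let $h\ge h_0$. Choose $s$ disjoint groups of $\lfloor p/s\rfloor$ coordinates. Binary vectors supported on these groups, with at most one $1$ in each, are words of length $s$ over $b=\lfloor p/s\rfloor+1$ letters. A Hamming ball of radius $s/8$ contains at most $e^{0.38s}b^{s/8}\le b^{3s/4}$ words. So there are at least $b^{s/4}\ge e^{h/12}$ such vectors at mutual squared distance greater than $s/8$.

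Keep $J=\lceil e^{c_1h}\rceil$ of them, where $c_1$ is a small absolute constant. Apply the Johnson–Lindenstrauss lemma [17] to these vectors and the origin, and rescale. We obtain $D\in\mathbb R^{n\times p}$ such that, for all distinct kept vectors $y,z$,
$$\|Dy\|^2\le\tfrac12\log J\le n,\qquad\|Dy-Dz\|^2\ge\tfrac1{48}\log J .$$
By Fano's inequality, the uniform prior on these $J$ points has Bayes risk $\gtrsim\log J\gtrsim h$.

The second prior thus gives risk $\gtrsim mh$. Finally, $n(p\wedge m)+mh\ge\min\{nm,\psi\}$. $\square$

**Proof of Theorem 4.3.** Let $K<\infty$, and let $M$ be the number of possible columns of an admissible matrix. Using groups of coordinates as above,
$$\big(1+(K-1)\lfloor p/s\rfloor\big)^s\le M\le\binom psK^s .$$
The base on the left is at least $\max\{2,Kp/(4s)\}$. So $\log M\asymp s\log(eKp/s)$.

The class $\Theta_{\mathcal R}$ is the union of the $M^m$ subspaces
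$$\mathbb L(R)=\{DR:D\in\mathbb R^{n\times p}\},$$
each of dimension at most $np$. Applying (O2) to these, or to the whole space, gives the upper bound. This is the construction of [2].

Conversely, suppose that a projection structure has $\sup_{\Theta_{\mathcal R}}r^2(\theta)\le T$. A real vector space is not a finite union of proper subspaces. So by (O1), each $\mathbb L(R)$ is contained in a single $\mathbb L_I$ with $\rho(I)\le T$. Taking $R$ of rank $p\wedge m$ gives $T\ge n(p\wedge m)$.

For each such $I$, define the subspace
$$\mathbb F_I=\{z\in\mathbb R^m:\ yz^T\in\mathbb L_I\text{ for all }y\in\mathbb R^n\}.$$
Then $n\dim\mathbb F_I\le\dim\mathbb L_I\le T$. If $\mathbb L(R)\subseteq\mathbb L_I$, every row of $R$ lies in $\mathbb F_I$.

The vectors of $\mathbb F_I$ are determined by a fixed set of $\dim\mathbb F_I$ coordinates. Hence $R$ is determined by the corresponding columns, and $\mathbb L_I$ contains $\mathbb L(R)$ for at most $M^{T/n}$ admissible matrices. Therefore $M^m\le e^TM^{T/n}$, that is,
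$$m\le\frac T{\log M}+\frac Tn. \tag{5.5}$$
So $T\ge\frac12\min\{nm,m\log M\}$. Together with $T\ge n(p\wedge m)$, this proves the lower bound.

If $K=\infty$, apply (5.5) to finite subalphabets and let $M\to\infty$. This gives $T\ge nm$, and the whole space attains this value. $\square$

**Proof of Theorem 4.4.** *Part (i).* Put
$$g=\lfloor p/s\rfloor,\quad q=\lfloor m/g\rfloor,\quad u=n\wedge q,\quad v=n\vee q,\quad N_0=guv .$$
Since $s\le n$ and $p\le m$, we have $u\ge s$. Also $gs\ge p/2$ and $gq\ge m/2$, so that
$$N_0\ge nm/2,\qquad gus\ge d_*/2 .$$

Let $X$ be the $n\times m$ matrix consisting of $g$ blocks $D_bR_b$ followed by zero columns. Here $D_b\in\mathbb R^{n\times s}$ and $R_b\in\mathbb R^{s\times q}$ have independent entries, uniform on $[-1,1]$. Let $\tilde X$ be obtained by rounding the entries of each $R_b$ to the nearest multiple of $1/H$. Every multiple of $\tilde X$ belongs to $\Theta_{\mathcal R}$.

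The entries of the $D_b$ are independent and centered with variance $1/3$. Therefore
$$\mathbb E\|\tilde X\|^2\le\frac{sN_0}3,\qquad\mathbb E\|X-\tilde X\|^2\le\frac{sN_0}{12H^2}.$$
With probability at least $1/2$ we thus have both $\|\tilde X\|\le\sqrt{sN_0}$ and $\|X-\tilde X\|\le\sqrt{sN_0}/H$.

Suppose that a projection structure has oracle rate at most $T$ on $\Theta_{\mathcal R}(Q)$. We may assume that $T\le nm/16$ and $T\le d_*\log\lambda$, since otherwise there is nothing to prove.

On the above event, $Q\tilde X/\sqrt{sN_0}\in\Theta_{\mathcal R}(Q)$. By (O1), $X$ then lies within $\eta\sqrt{sN_0}$ of one of at most $e^T$ fixed subspaces of dimension at most $T\le N_0/8$, where
$$\eta=\frac{\sqrt T}Q+\frac1H\le\sqrt{\frac{\log\lambda}\lambda}+\frac1\lambda\le2\lambda^{-1/4}.$$

Project these subspaces onto the coordinates of the $g$ blocks, and transpose the blocks if $q<n$. For large $\lambda_0$, Lemma 5.3 and a union bound give
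$$\tfrac12\le e^T\big(2C\lambda^{-1/4}\big)^{d_*/64}.$$
Hence $T\ge\frac1{512}d_*\log\lambda$, provided $\lambda_0$ is large enough.

*Part (ii), lower bound.* We have $d_*\le nm\le Q$, so $Q^2/d_*\ge Q$. Part (i) with $H\ge Q$ gives $r^2_{\rm pr}\gtrsim\min\{nm,d_*\log Q\}\ge1$. Theorem 4.1 with linear maps and Theorem 4.2 give $r^2_{\rm pr}+1\gtrsim r^2_{\rm mm}\gtrsim\min\{nm,\psi\}$. These two bounds prove the lower bound.

*Part (ii), upper bound.* Fix sets $I_1,\dots,I_m$ of size $s$ containing the supports of the columns of $R$. There are at most $e^\psi$ choices. For each choice we construct two families of subspaces. Note that $ms\le Q$ and $p\le Q$.

First we discretize the dictionary. For generic $D$, each submatrix $D_{I_j}$ has full column rank, because $s\le n$. Let
$$\mathrm P_j(D)=D_{I_j}(D_{I_j}^TD_{I_j})^{-1}D_{I_j}^T.$$
The tuple $(\mathrm P_j(D))_{j\le m}$ has norm $\sqrt{ms}$. Clearing denominators shows that it is a scalar multiple of a polynomial map of degree at most $2ms$ in $D$. It therefore lies in the image of a map of degree at most $2ms+1$ in $np+1$ variables.

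By Lemma 5.1, the set of these tuples has a $1/Q$-net, consisting of such tuples, of log-cardinality $\lesssim np\log Q$. To a net point $(\mathrm P_j')_{j\le m}$ attach the $ms$-dimensional subspace of matrices whose $j$-th column lies in the range of $\mathrm P'_j$ for every $j$.

For generic $D$, the matrix $\theta=DR$ is within $\|\theta\|/Q$ of one of these subspaces. By continuity the same holds for all $D$. Now (O2) gives $r^2_{\rm pr}\lesssim\psi+np\log Q$.

Next we discretize the coefficients. Let $l\le p$ be the largest rank of a matrix $R$ with the given supports. Fix $l$ rows that are independent for generic such $R$, and call this submatrix $R_0$. For generic $R$, the projection onto the row space of $R$ is $R_0^T(R_0R_0^T)^{-1}R_0$. It has norm $\sqrt l$ and is a scalar multiple of a polynomial map of degree at most $2p$ in $ms$ variables.

Lemma 5.1 gives a $1/Q$-net of these projections of log-cardinality $\lesssim ms\log Q$. To a net point attach the subspace of matrices whose rows lie in its range; this has dimension at most $np$. As before, each $\theta=DR$ is within $\|\theta\|/Q$ of one of these subspaces. So $r^2_{\rm pr}\lesssim\psi+ms\log Q$.

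The smaller of the two bounds, together with $r^2_{\rm pr}\le nm$, completes the proof. $\square$

# Part II. Applications

## 6. Matrix+noise with low-rank structure

Let $\Theta$ be the class of $n\times n$ matrices of rank at most $p$ whose root mean square entry is at most $\sigma$. This is $\Theta_{\mathbb R}(n)$ with $m=n$ and $s=p$. If $n\ge\lambda_0p$, then
$$r^2_{\rm mm}(\Theta)\asymp\sigma^2np,\qquad r^2_{\rm pr}(\Theta)\asymp\sigma^2np\log(n/p).$$

The first relation is well known and is contained in Theorem 4.2. The lower bound in the second is Theorem 4.4(i) with $\lambda=n/p$. For the upper bound, take a $\sigma\sqrt{np}$-net from Lemma 5.1 and apply (O2) to the lines through its points.

Thus every projection structure loses a logarithmic factor even when the signal is no larger than the noise.

## 7. Matrix+noise with two sparse factors

Klopp et al. [9] consider $\theta=XBZ^T$, which includes mixed membership and biclustering models. Here $B\in\mathbb R^{k_1\times k_2}$, the $n$ rows of $X$ are $s_1$-sparse, and the $m$ rows of $Z$ are $s_2$-sparse, with $1\le s_i\le k_i$.

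For fixed supports, $\theta$ is a cubic function of $k_1k_2+ns_1+ms_2$ variables. Counting the supports and applying Theorem 4.1, we obtain under (B1)
$$\mathbb E_\theta\|\hat\theta-\theta\|^2\lesssim\sigma^2\Big(k_1k_2+ns_1\log\frac{ek_1}{s_1}+ms_2\log\frac{ek_2}{s_2}\Big).$$
This holds for arbitrary real $X,B,Z$. So, with all entries observed, the bound for fixed finite alphabets extends to real unbounded factors with no additional logarithm.

## 8. Tensor+noise with CP structure

Let $\Theta$ be the class of $n_1\times\dots\times n_k$ tensors of CP rank at most $r$, where $r\ge1$, $k\ge2$, $n_1=\max_in_i$ and $N=\prod_in_i$. No bound or incoherence condition is imposed on the factors. Then
$$\sigma^2\min\{rn_1,N\}\le r^2_{\rm mm}(\Theta)\lesssim\sigma^2\min\Big\{r\log(ek)\sum_in_i,\ N\Big\},\qquad r^2_{\rm pr}(\Theta)=\sigma^2N .$$

The upper bound follows from Theorem 4.1, since $\Theta$ is the image of a map of degree $k$ in $r\sum_in_i$ variables. For the lower bound, the tensors supported on $\min\{r,N/n_1\}$ fixed fibers of the first mode form a linear subspace contained in $\Theta$. Its dimension is $\min\{rn_1,N\}$.

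For the last relation, suppose that a projection structure has oracle rate at most $T\sigma^2$ on $\Theta$. By (O1), $\Theta$ is contained in finitely many subspaces of dimension at most $T$. Their preimages under the parametrization are algebraic sets that cover the parameter space, so one of them is the whole parameter space. That subspace contains all rank-one tensors and hence equals $\mathbb R^N$. Thus $T\ge N$.

For fixed $k$, the minimax rate is therefore $\sigma^2\min\{rn_1,N\}$ for every rank, while projection structures give only the trivial rate.
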